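# EXACTLY CALIBRATED PROBABILISTIC INTEGRATORS OF ORDINARY DIFFERENTIAL EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic integrators of ordinary differential equations (ODEs) describe their error by a Gaussian random variable. We construct one for which this description is exact. For every vector field with a known bound on $q\ge2$ derivatives, and for every step size, the error of the whole computed trajectory is a centered Gaussian vector whose covariance the method returns. With $\mathcal O(N)$ evaluations on average the error has size $N^{-q-1/2}$, and no exactly calibrated solver does better, even on a single equation. We then show that any randomized algorithm with sub-Gaussian error can be turned, as a black box, into one with exactly Gaussian error, and we determine the cost of doing so up to an absolute constant. In Bayesian inverse problems, one trajectory per likelihood evaluation then suffices to target the exact posterior.

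**1. Introduction.** A probabilistic integrator returns a random trajectory whose spread is meant to represent the discretization error. The method of Conrad et al. [4] adds Gaussian noise to each step of a Runge–Kutta scheme. Abdulle and Garegnani [1] bounded the mean square error (MSE) of the resulting Monte Carlo estimators and the error of the resulting posteriors, and argued that $\mathcal O(1)$ trajectories suffice for small steps. Both bounds contain a term that no number of trajectories reduces, because the truncation error is still present under the added noise. This leaves open the question that motivates the subject: can the distribution that a solver reports be the true distribution of its error?

The available theory concerns orders of magnitude. Strong convergence of perturbed integrators is studied in [17], and convergence of the associated posteriors in [8, 18]. Credible intervals of Gaussian ODE filters can contract at the same rate as the error [14], while their calibration is assessed empirically, for instance by $\chi^2$ statistics [3]. Randomized solvers attain the minimax error $N^{-q-1/2}$ with $N$ evaluations [5, 11], but the law of their error is not known to the user. Debiasing [20] corrects the mean and does not give the law, and it can produce negative likelihood estimates [13]. Adding noise much larger than the error gives approximate calibration, at the price of a worse rate.

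In this work we answer the question affirmatively, with no loss in the rate. Theorem 3.2 gives an integrator whose error is exactly a known Gauss–Markov process. Probabilities refer only to the random numbers of the method, so that no prior on the vector field and no limit is involved. Theorem 3.6 gives a matching lower bound for each individual equation whose trajectory does not close up. Theorem 4.5 extends exact calibration to arbitrary numerical problems, using only randomized solvers whose failures cannot be recognized with certainty. To our knowledge these results are new.

Several tools are borrowed. Rounding to a random lattice is subtractive dithering [21], and its Gaussian version appears in [10, 22]. Refining a computation until a rounding or an acceptance test is decided goes back to [6, 23]. We also use Bernoulli factories [12, 16, 19] and the randomized telescoping sum of [20]. Approximations whose law depends only on the exact value, up to a negligible discrepancy, are studied in cryptography [7].

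In Section 2 we fix the setting and recall random rounding. The integrator and its optimality are the subject of Section 3. We treat general solvers in Section 4 and Bayesian inference in Section 5, and we conclude in Section 6.

**2. Probabilistic methods for ODEs.** Let us consider $f\colon\mathbb R^d\to\mathbb R^d$ and the problem

$$u'(t)=f(u(t)),\quad t\in(0,T],\qquad u(0)=u_0,\tag{1}$$

with flow $\Phi_t$. We set $h=T/N$ and $t_k=kh$, and denote by $\Psi_h$ an explicit Runge–Kutta method of order $q$. With isotropic noise, the method of [4] reads

$$U_{k+1}=\Psi_h(U_k)+h^{p+1/2}Z_k,\qquad Z_k\overset{\text{i.i.d.}}{\sim}\mathcal N(0,I).\tag{2}$$

Its strong order is $\min\{p,q\}$. For smooth $f$ and $\varphi$, the average $\hat Z$ of $\varphi(U_N)$ over $M$ independent trajectories satisfies [1]

$$\operatorname{MSE}(\hat Z)\le Ch^{2\min\{2p,q\}}+CM^{-1}h^{2p}.\tag{3}$$

We work with exact real arithmetic and exact random numbers, and we measure cost by evaluations of $f$.

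*Assumption 2.1.* The order satisfies $q\ge2$, and $f$ belongs to the class $\mathcal F_L$ of $\mathcal C^q$ functions whose derivatives of orders $0,\dots,q$ are bounded by a known constant $L$.

The classical error bound [9, Section II.3] then provides a constant $K$, computable from $L$, $T$ and the Butcher tableau, such that

$$|\Psi_{t/n}^{\,n}(x)-\Phi_t(x)|\le Kt\,(t/n)^q,\qquad x\in\mathbb R^d,\quad 0<t\le T,\quad n\ge1.\tag{4}$$

In Section 3, constants $C$ depend only on $L$, $T$, $d$ and the tableau, unless stated otherwise.

*Definition 2.2.* A randomized solver for a quantity $\mu(f)\in\mathbb R^m$ is *exactly calibrated* on $\mathcal F_L$ if, for every $f\in\mathcal F_L$, it returns a random vector $U$ and a matrix $\Sigma$ such that $U-\mu(f)\sim\mathcal N(0,\Sigma)$.

We need one known construction [10, 21, 22]. Fix $\tau>0$. Let $R$ be the length of a standard Gaussian vector in $\mathbb R^3$, and let $S$ be uniform on $[0,1]$ and independent of $R$. For $b\in\mathbb R$, we denote by $[b]$ the point of the lattice $2\tau R(\mathbb Z+S)$ nearest to $b$.

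LEMMA 2.3. *For every $b$ we have $[b]-b\sim\mathcal N(0,\tau^2)$. The probability that $[\,\cdot\,]$ is not constant on a given interval of length $2\varepsilon$ is at most $\varepsilon/\tau$.*

*Proof.* Given $R$, the difference $[b]-b$ is uniform on $[-\tau R,\tau R]$. By Archimedes' theorem, so is one coordinate of a uniform point on the sphere of radius $\tau R$ in $\mathbb R^3$. Hence $[b]-b$ has the law of one coordinate of $\mathcal N(0,\tau^2I_3)$. The jumps of $[\,\cdot\,]$ form a uniformly shifted lattice of spacing $2\tau R$. The second probability is therefore at most $(\varepsilon/\tau)\,\mathbb E R^{-1}$, and $\mathbb E R^{-1}=\sqrt{2/\pi}<1$. $\square$

Thus a sample of $\mathcal N(b,\tau^2)$ can be produced without knowing $b$ exactly. It is enough to enclose $b$ in an interval on which the rounding is constant.

**3. An exactly calibrated integrator.** Rounding the values $u(t_k)$ directly does not improve on the deterministic order $q$. To gain half an order we round $N$ local quantities, whose errors partly cancel. Some of these will lie very close to a jump of the rounding, so they must be computable to high accuracy without solving (1) again on a much finer grid. We therefore choose quantities that are nearly insensitive to the global error.

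Let $v_k^{(j)}$ be the Runge–Kutta approximation of $u(t_k)$ with step $2^{-j}h$. Let $J_k$ be the forward difference approximation of $Df(v_k^{(0)})$ with increment $h$, so that $\|J_k-Df(v_k^{(0)})\|\le Ch$. We define

$$A_k=I+hJ_k,\qquad b_k=u(t_{k+1})-A_ku(t_k).\tag{5}$$

With $i_0=\lfloor q^{-1}\log_2N\rfloor$, the approximation of $b_k$ of level $i\ge0$ is

$$b_k^{(i)}=\Psi_{2^{-i}h}^{\,2^i}\big(v_k^{(j)}\big)-A_kv_k^{(j)},\qquad j=\max\{0,i-i_0\}.\tag{6}$$

Up to level $i_0$, only the $k$-th step is refined.

LEMMA 3.1. *Under Assumption 2.1, there is a computable constant $K_1$, independent of $N$, $k$ and $i$, such that*

$$|b_k^{(i)}-b_k|\le\varepsilon_i:=K_1h^{q+1}2^{-qi}.\tag{7}$$

*Proof.* Set $g(x)=\Phi_h(x)-A_kx$, so that $b_k=g(u(t_k))$. By (4),

$$|b_k^{(i)}-g(v_k^{(j)})|\le Kh^{q+1}2^{-qi},\qquad |v_k^{(j)}-u(t_k)|\le KTh^q2^{-qj}.$$

Both $v_k^{(j)}$ and $u(t_k)$ lie in the ball of radius $2KTh^q$ around $v_k^{(0)}$. Since $f$ has bounded second derivatives, $\|D\Phi_h(x)-I-hDf(x)\|\le Ch^2$. Hence $\|Dg\|\le Ch^2$ on this ball, and

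$$|g(v_k^{(j)})-b_k|\le Ch^{q+1}\,h2^{-qj}.$$

Finally, $h\le T2^{-qi_0}$ and $i_0+j\ge i$, so that $h2^{-qj}\le T2^{-qi}$. $\square$

Given $p>0$, we set $\tau=h^{p+1/2}$. The integrator is the following.

1. Compute $v^{(0)}$ and the matrices $A_k$.
2. Draw an independent rounding for each component of each $b_k$. For each $k$, compute $b_k^{(0)},b_k^{(1)},\dots$, and stop at the first level $i$ at which each of the $d$ roundings is constant within distance $\varepsilon_i$ of its component of $b_k^{(i)}$. By (7), this determines $[b_k]$. Each solution $v^{(j)}$ is computed once, when it is first needed.
3. Return the matrices $A_k$ and the trajectory

$$U_0=u_0,\qquad U_{k+1}=A_kU_k+[b_k].\tag{8}$$

THEOREM 3.2 (Exact calibration). *Under Assumption 2.1, the method terminates almost surely for every $N\ge1$ and $p>0$. Its errors $e_k=U_k-u(t_k)$ satisfy*

$$e_0=0,\qquad e_{k+1}=A_ke_k+h^{p+1/2}Z_k,\qquad Z_k\overset{\text{i.i.d.}}{\sim}\mathcal N(0,I).\tag{9}$$

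*In particular, it is exactly calibrated for the whole trajectory $(u(t_k))_{k\le N}$, and $\mathbb E\max_k|e_k|^2\le Ch^{2p}$. Apart from the $(d+1)N$ evaluations that give the $J_k$, it uses on average at most*

$$N\big(1+Ch^{q+1/2-p}\big)\tag{10}$$

*Runge–Kutta steps.*

*Proof.* Subtracting (5) from (8) gives $e_{k+1}=A_ke_k+[b_k]-b_k$. The $A_k$ and $b_k$ are deterministic and the roundings are independent, so Lemma 2.3 gives (9). The covariance of $(e_k)$ is determined by $\tau$ and the returned matrices. Since $\|J_k\|\le C$, Gronwall's inequality gives

$$\max_k|e_k|\le C\tau\max_k|Z_0+\dots+Z_k|.$$

Doob's inequality bounds the mean square of the right-hand side by $CN\tau^2=CTh^{2p}$.

Let us now bound the cost, and set $\eta=h^{q+1}/\tau$. Level $0$ needs no further step, since $b_k^{(0)}=v_{k+1}^{(0)}-A_kv_k^{(0)}$. The vectors $b_k^{(i)}$ are deterministic. By Lemma 2.3, step $k$ reaches level $i\ge1$ with probability at most

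$$d\,\varepsilon_{i-1}/\tau\le C\eta2^{-qi}.$$

This proves termination. Level $i$ costs $2^i$ local steps, so the expected number of local steps is at most $CN\eta\sum_i2^{(1-q)i}\le CN\eta$.

The solution $v^{(j)}$ with $j\ge1$ costs $2^jN$ steps, and it is needed only if some $k$ reaches level $i_0+j$. Since $N<2^{q(i_0+1)}$, this has probability at most

$$CN\eta2^{-q(i_0+j)}\le C\eta2^{-qj}.$$

These solutions therefore also cost at most $CN\eta$ steps on average. Adding the $N$ steps of $v^{(0)}$ gives (10). $\square$

With the customary choice $p=q$, only $\mathcal O(\sqrt N)$ additional steps are needed. With $p=q+1/2$, the cost is $\mathcal O(N)$ and the error has the minimax size $N^{-q-1/2}$, half an order better than that of $\Psi_h$.

COROLLARY 3.3. *Under Assumption 2.1, the following hold.*

*(i) Let $e^{(1)},\dots,e^{(M)}$ be simulated from (9) with fresh noise, which requires no evaluation of $f$. For every linear functional $\ell$ of the trajectory with $\operatorname{Var}\ell(e)>0$, the rank of $\ell(u)$ among $\ell(u),\ell(U+e^{(1)}),\dots,\ell(U+e^{(M)})$ is uniform on $\{1,\dots,M+1\}$.*

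*(ii) With no further evaluation, $U$ can be modified so that its error is $(C_0h^pW(t_k))_{k\le N}$, where $W$ is a standard Brownian motion and $C_0$ does not depend on $f$ or $N$.*

*(iii) If $\varphi$ has bounded first and second derivatives, the average $\hat Z$ of $\varphi(U_N)$ over $M$ independent runs satisfies*

$$\operatorname{MSE}(\hat Z)\le C_\varphi\big(h^{4p}+M^{-1}h^{2p}\big).$$

*If $\varphi$ is linear, the first term is absent.*

*Proof.* The vectors $u-U,e^{(1)},\dots,e^{(M)}$ are i.i.d., which gives (i).

By (9), the vector of increments of $e$ equals $\tau BZ$ for a known matrix $B$, where $Z=(Z_k)_k$. From $|e_k|\le C\tau\sqrt N|Z|$ we get $\|B\|\le1+CNh\le C_0$. Adding to the increments an independent centered Gaussian vector with covariance $\tau^2(C_0^2I-BB^T)$ gives (ii).

Since $\mathbb E e_N=0$, Taylor's formula bounds the bias by $C_\varphi\mathbb E|e_N|^2$, and the bias vanishes for linear $\varphi$. The variance is at most $C_\varphi M^{-1}\mathbb E|e_N|^2$. This gives (iii). $\square$

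*Remark 3.4.* Suppose only that $f\in\mathcal C^q$ and that the solution exists on $[0,T]$, with no known bound. Run the method with $\log N$ in place of $K_1$. For large $N$ all evaluations take place in a fixed compact neighborhood of the trajectory, and (7) holds. Hence (9) holds exactly for all $N\ge N_0(f,u_0)$. For $p=q$ the expected number of steps is $N+\mathcal O(\sqrt N\log N)$.

*Remark 3.5.* One can instead round $\Phi_h(U_k)$, using the approximations $\Psi_{2^{-i}h}^{2^i}(U_k)$ and (4). Lemma 2.3, applied conditionally on the past, shows that this realizes (2) with the exact flow in place of $\Psi_h$. The cost is again bounded by (10), and no Jacobians are needed.

We now show that the rate is optimal for individual equations, and not only in the worst case. The competing solver may evaluate $f$ and its derivatives at adaptively chosen points, and may report a random error scale.

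THEOREM 3.6 (Optimality). *Fix $\ell\in\mathbb R^d\setminus\{0\}$. Consider a randomized solver that returns numbers $U$ and $\hat\sigma>0$ such that*

$$(U-\ell\cdot u(T))/\hat\sigma\sim\mathcal N(0,1)\qquad\text{for every } f\in\mathcal F_L.$$

*Let $f_0\in\mathcal F_{L'}$ with $L'<L$, and suppose that its solution is injective on $[0,T]$. If the solver uses on average at most $n\ge1$ evaluations on $f_0$, then on $f_0$*

$$\mathbb P\big(\hat\sigma>c\,n^{-q-1/2}\big)\ge1/2,\tag{11}$$

*where $c>0$ depends neither on $n$ nor on the solver.*

*Proof.* Constants in this proof may depend on $f_0$, $u_0$ and $\ell$. Let $u$ and $\Phi$ correspond to $f_0$, and set $\lambda(t)=D\Phi_{T-t}(u(t))^T\ell\ne0$. The curve $u$ is injective and $u'$ does not vanish, so $|u(t)-u(t')|\ge a|t-t'|$ for some $a>0$.

For a large integer $P$, put $z_i=(i-\frac12)T/P$ for $i=1,\dots,P$, and $r=aT/(3P)$. The balls of radius $r$ around the points $u(z_i)$ are disjoint. Let $\psi\ge0$ be smooth, supported in the open unit ball, and equal to one on the ball of radius $1/2$. For $A\subset\{1,\dots,P\}$ define

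$$f_A=f_0+\sum_{i\in A}w_i,\qquad w_i(x)=\gamma r^q\,\psi\Big(\frac{x-u(z_i)}r\Big)\lambda(z_i).$$

For a small fixed $\gamma>0$, all the $f_A$ belong to $\mathcal F_L$. Their solutions satisfy $u_A-u=\mathcal O(P^{-q})$, and $D(f_A-f_0)=\mathcal O(P^{1-q})$. Variation of constants gives

$$\ell\cdot\big(u_A(T)-u(T)\big)=\sum_{i\in A}\int_0^T\lambda(t)\cdot w_i(u(t))\,\mathrm dt+\mathcal O(P^{1-2q}).$$

The $i$-th integrand vanishes unless $|t-z_i|\le T/(3P)$. For large $P$, the product $\lambda(t)\cdot\lambda(z_i)$ is bounded below there by a positive constant. Moreover, the factor $\psi$ equals one for $|t-z_i|\le r/(2L)$. Each integral is thus at least a constant times $P^{-q-1}$. As $q\ge2$, there are $P_0$ and $c_1>0$ such that

$$\ell\cdot\big(u_A(T)-u(T)\big)\ge\delta:=c_1P^{-q}\qquad\text{if } P\ge P_0\text{ and }|A|\ge P/4.$$

Take $P=\max\{P_0,\lceil16n\rceil\}$, and suppose that $\mathbb P(\hat\sigma\le s)\ge1/2$ on $f_0$. Consider the event that $\hat\sigma\le s$, that $|U-\ell\cdot u(T)|\le2\hat\sigma$, and that at most $8n$ evaluations are made. Its probability is at least $1/2-1/20-1/8>1/4$.

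Choose $A$ uniformly at random, independently of the run. A run in the above event visits at most $8n\le P/2$ balls. With probability at least $2^{-8n-1}$, the set $A$ avoids these balls and contains at least half of the others. In that case the run on $f_A$ is identical to the run on $f_0$. By Fubini's theorem, there is a fixed $A$ with $|A|\ge P/4$ such that, on $f_A$,

$$\mathbb P\big(|U-\ell\cdot u_A(T)|/\hat\sigma\ge\delta/s-2\big)\ge2^{-8n-3}.$$

A standard Gaussian variable exceeds $t\ge0$ in modulus with probability at most $e^{-t^2/2}$. Hence $\delta/s-2\le4\sqrt n$, and so $s\ge\delta/(6\sqrt n)$. This proves (11). $\square$

**4. Calibration of arbitrary randomized solvers.** The method of Section 3 relies on the structure of (1) and on the deterministic bounds (7). We now dispense with both. Let $\mu\in\mathbb R^m$ be the solution of any numerical problem.

*Assumption 4.1.* For every $s>0$, a routine returns a random vector $X_s$ at expected cost at most $c(s)$, where $c$ is nonincreasing. Different calls are independent. One of the following two conditions holds for all $s$:

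$$\mathbb P(|X_s-\mu|>ts)\le2e^{-t^2}\quad\text{for all }t\ge0,\tag{12}$$

$$\mathbb E|X_s-\mu|\le s.\tag{13}$$

Our algorithms see only the outputs of the routine, and we count only the cost of the calls. We define

$$\bar c(s)=\frac1s\int_0^sc(t)\,\mathrm dt.$$

This function is nonincreasing, and it satisfies

$$c(s)\le\bar c(s),\qquad \bar c(s/\lambda)\le\lambda\bar c(s)\ \ (\lambda\ge1),\qquad\sum_{j\ge0}2^{-j}c(2^{-j}s)\le2\bar c(s).\tag{14}$$

In this section, constants $C$ are absolute unless stated otherwise. The first lemma is a form of Bernoulli factory. Part (ii) is known [12], and we include a short proof.

LEMMA 4.2. *Let $Y_0,Y_1,\dots$ be i.i.d. with values in $[-1,1]$ and unknown mean $y$, and let $g\in\mathcal C_c^\infty(\mathbb R)$.*

*(i) For every $B\ge1$ there is an unbiased estimator of $g(By)$ which is bounded by $C_g$ and uses on average at most $C_gB^2$ samples.*

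*(ii) If $0<g<1$ on $[-1,1]$, a Bernoulli variable with mean $g(y)$ can be generated from at most $C_g$ samples on average.*

*In both cases, the number of samples is independent of their values.*

*Proof.* For $\lambda\in\mathbb R$, let $n=\max\{1,\lceil\lambda^2\rceil\}$ and $\vartheta=\lambda/n$. Then $|\vartheta|\le1$ and $n\vartheta^2\le1$. Draw $J\ge2$ with $\mathbb P(J=j)=2^{1-j}$. The variable

$$1+\mathrm i\vartheta Y_0+\frac{2^{J-1}(\mathrm i\vartheta)^J}{J!}\,Y_1\cdots Y_J$$

has mean $e^{\mathrm i\vartheta y}$ and modulus at most $\sqrt{1+\vartheta^2}+\vartheta^2\le1+2\vartheta^2$. The product of $n$ independent copies has mean $e^{\mathrm i\lambda y}$ and modulus at most $e^2$, and it uses $4n$ samples on average.

Write $g(x)=\int\hat g(\omega)e^{\mathrm i\omega x}\mathrm d\omega$, and draw $\omega$ with density $|\hat g|/\|\hat g\|_1$. Multiply the above product, with $\lambda=B\omega$, by $\|\hat g\|_1\,\hat g(\omega)/|\hat g(\omega)|$, and take the real part. Since $\int\omega^2|\hat g|<\infty$, this proves (i), with the bound $e^2\|\hat g\|_1$.

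For (ii), replace each sample by a random sign with the same mean, and let $\bar Y_n$ be the average of $n$ signs. The Bernstein polynomials $g_n(y)=\mathbb E g(\bar Y_n)$ converge to $g$ in $\mathcal C^1[-1,1]$. Hence $g-g_n$ has a smooth extension supported in $[-2,2]$ whose $\mathcal C^1$ norm tends to zero. The $L^1$ norm of its Fourier transform then also tends to zero. For a fixed large $n$, the sum of $g(\bar Y_n)$ and the estimator of $(g-g_n)(y)$ from (i) lies in $[0,1]$ and has mean $g(y)$. We use this sum as the probability of success. $\square$

Repetition can make the failure probability of the routine small, but never zero. The next lemma cancels the failures exactly, by means of a bounded signed weight.

LEMMA 4.3. *Under Assumption 4.1, for every $s>0$ one can generate a pair $(X,w)$ at expected cost at most $Cc(s/12)$, with the following properties. The vector $X$ has the law of $X_{s/12}$, and $|w|\le C$. There is a probability measure $P_s$ supported in $\{x:|x-\mu|\le s\}$ such that*

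$$\mathbb E\,wF(X)=\int F\,\mathrm dP_s\qquad\text{for all bounded measurable }F.\tag{15}$$

*Proof.* Under either (12) or (13), we have $|X_{s/12}-\mu|\le s/3$ with probability at least $3/4$. Let

$$a(x)=\mathbb P(|X_{s/12}-x|\le2s/3).$$

Then $a(x)\ge3/4$ if $|x-\mu|\le s/3$, and $a(x)\le1/4$ if $|x-\mu|>s$. Fix $\chi\in\mathcal C_c^\infty(\mathbb R)$ with values in $[0,1]$, equal to zero on $[0,1/4]$ and to one on $[3/4,1]$.

Draw $X$. Further calls provide Bernoulli samples with mean $a(X)$. Lemma 4.2(i) therefore gives a bounded $w_1$ with $\mathbb E(w_1\mid X)=\chi(a(X))$. The number $z=\mathbb E w_1$ lies in $[3/4,1]$.

Next, generate independent copies of $w_1$, each with a new $X$, and rescale them to $[-1,1]$. Lemma 4.2(i), with $g(t)=1/t$ on $[3/4,1]$, gives a bounded $w_2$ with mean $1/z$, independent of $(X,w_1)$. Then $w=w_1w_2$ satisfies (15), where $P_s$ has density $\chi(a(x))/z$ with respect to the law of $X$. This density vanishes for $|x-\mu|>s$. $\square$

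We shall use (15) in the following way. Suppose that $Y(x)$ is an estimator which is bounded uniformly in $x$, and whose mean equals a number $\rho$ whenever $|x-\mu|\le s$. If $Y$ is computed with fresh calls, then $wY(X)$ is bounded and has mean exactly $\rho$.

LEMMA 4.4. *Let $|\varphi|\le1$, and let $\varphi$ have Lipschitz constant $1/s$. Under Assumption 4.1, there is an unbiased estimator of $\varphi(\mu)$ which is bounded by $C$ and has expected cost at most $C\bar c(s)$.*

*Proof.* The numbers $\varphi_j=\int\varphi\,\mathrm dP_{2^{-j}s}$ converge to $\varphi(\mu)$. Draw $J\ge0$ with $\mathbb P(J=j)=2^{-j-1}$. Generate independent pairs $(X,w)$, $(X',w')$ and $(X'',w'')$ from Lemma 4.3, at accuracies $s$, $2^{-J}s$ and $2^{-J-1}s$. Let $\Delta$ be $\varphi(X'')-\varphi(X')$ clipped to $[-2^{1-J},2^{1-J}]$.

The clipping has no effect on the supports of the measures in (15). Hence $\mathbb E(w'w''\Delta\mid J)=\varphi_{J+1}-\varphi_J$. It follows that

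$$w\varphi(X)+2^{J+1}w'w''\Delta$$

is bounded by $C$ and has mean $\varphi(\mu)$. The cost bound follows from (14). $\square$

We can now state the general result.

THEOREM 4.5 (Black-box calibration). *Let Assumption 4.1 hold, and let $\sigma>0$.*

*(i) Under (12), one can generate an exact sample of $\mathcal N(\mu,\sigma^2I)$ at expected cost at most $C\bar c(\sigma/\sqrt m)$.*

*(ii) Under (13), one can generate an exact sample of the multivariate Student law with center $\mu$, scale $\sigma$ and any number $\nu>0$ of degrees of freedom, at expected cost at most $C_{m,\nu}\,\bar c(\sigma)$.*

*(iii) Suppose that a call costs exactly $c(s)$. Any algorithm that returns $\mathcal N(\mu,\sigma^2I)$ for all $\mu$ and all routines satisfying (12) has expected cost at least $C^{-1}\bar c(\sigma/\sqrt m)$ for one of these routines.*

*Proof of (i).* We may assume $\sigma=1$. Set $H(y)=|y-\mu|^2/2$ and $c_*=\bar c(1/\sqrt m)$. By (14),

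$$c(s)\le\bar c(s)\le\Big(1+\frac1{s\sqrt m}\Big)c_*\qquad\text{for all }s>0.\tag{16}$$

We build a proposal whose density is unknown but comparable to $e^{-H}$ everywhere, and then correct it by rejection.

*Step 1: a comparable density.* For integers $n\ge1$, let $s_n=1/(4\sqrt n)$ and

$$\beta_n(y)=\mathbb P\big(|y-X_{s_n}|\le\sqrt{2n}\big).$$

Set $\beta_n=0$ for $n\le0$. We claim that

$$\beta_n(y)\ge\tfrac12\ \text{ if }n\ge H(y)+1,\qquad\beta_n(y)\le6e^{n-H(y)}\ \text{ for all }n.\tag{17}$$

If $n\ge H+1$, then $\sqrt{2n}-\sqrt{2H}\ge1/\sqrt{2n}$, and (12) gives $\beta_n\ge1-2e^{-8}$. The second bound is trivial unless $n\ge1$ and $x:=H-n\ge1$. In that case

$$n(\sqrt H-\sqrt n)^2\ge\frac{nx^2}{4(n+x)}\ge\frac{x^2}{4(1+x)}\ge\frac{x-1}4.$$

By (12), $\beta_n\le2\exp(-32n(\sqrt H-\sqrt n)^2)\le2e^{-8(x-1)}\le6e^{-x}$, which proves (17).

Define

$$\Lambda(y)=\sum_{n\ge1}e^{-n}\beta_n(y)^8,\qquad\rho(y)=e^{H(y)}\Lambda(y).\tag{18}$$

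The term $n=\lceil H\rceil+1$ gives $\rho\ge\rho_0:=e^{-2}2^{-8}$. Using $\beta_n\le1$ for $n\ge H$ and (17) for $n<H$, we get $\rho\le\rho_1$ for an absolute constant $\rho_1$.

*Step 2: a bounded unbiased estimator of $\rho(y)$.* Fix $y$, and let $l\ge0$ be an integer, to be thought of as a guess for $H(y)$. Let $\varphi_l(x)$ be the exponential of $|y-x|^2/2-l$, with the exponent clipped to $[-2,2]$. This function is bounded by $e^2$ and has Lipschitz constant at most $e^2\sqrt{2l+4}$. By Lemma 4.4 and (16), $\varphi_l(\mu)$ has a bounded unbiased estimator of cost at most $C(1+\sqrt{l/m})c_*$.

Next, draw $J\in\mathbb Z$ with $\mathbb P(J=j)=\gamma e^{-|j|}$, where $\gamma$ is the normalizing constant. Set $B_j=1$ for $j\ge0$ and $B_j=e^{|j|/4}$ for $j<0$. Then

$$e^l\Lambda(y)=\gamma^{-1}\,\mathbb E\big(B_J\beta_{l+J}(y)\big)^8.\tag{19}$$

Fix $g\in\mathcal C_c^\infty(\mathbb R)$ with $g(t)=t$ on $[0,45]$. Each call at accuracy $s_{l+J}$ gives a Bernoulli sample with mean $\beta_{l+J}(y)$. Using Lemma 4.2(i), form the product of eight independent estimators of $g(B_J\beta_{l+J}(y))$. If $l+J\le0$, take this product to be zero. The product is bounded. Since $B_j^2\le e^{|j|/2}$, its expected cost is at most

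$$C\sum_{j>-l}e^{-|j|/2}c(s_{l+j})\le C\big(1+\sqrt{l/m}\big)c_*.$$

The convergence of this series is the reason for the eighth power in (18).

Multiply this product by $\gamma^{-1}$ and by an independent estimator of $\varphi_l(\mu)$, and call the result $Y_l$. It is bounded by an absolute constant for every $l$. Suppose that $|H(y)-l|\le2$. Then $\varphi_l(\mu)=e^{H(y)-l}$, and (17) gives $B_j\beta_{l+j}\le6e^2<45$ for all $j$. By (19), $\mathbb E Y_l=\rho(y)$ in this case.

It remains to choose $l$. Draw $(X,w)$ from Lemma 4.3 at accuracy $1$. Then draw $(X',w')$ at accuracy $s'=1/(|y-X|+2)$, and set $l=\lfloor|y-X'|^2/2\rfloor$. If $|X-\mu|\le1$ and $|X'-\mu|\le s'$, then

$$\big||y-X'|^2/2-H(y)\big|\le s'\big(|y-\mu|+s'/2\big)\le1,$$

and so $|H(y)-l|\le2$. Two applications of (15) show that the bounded variable $ww'Y_l$ has mean $\rho(y)$. Since $\mathbb E|X-\mu|$ and $\mathbb E|X'-\mu|$ are at most $C$, its expected cost is at most

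$$C\big(1+|y-\mu|/\sqrt m\big)c_*.\tag{20}$$

The function $t\mapsto\rho_0/(2t)$ is smooth on $[\rho_0,\rho_1]$, with values in $(0,1/2]$. After rescaling the estimator to $[-1,1]$, Lemma 4.2(ii) thus yields a Bernoulli variable with mean $\rho_0/(2\rho(y))$, at a cost of the form (20).

*Step 3: rejection.* Let $V_n$ be the volume of a ball of radius $\sqrt{2n}$ in $\mathbb R^m$, and let $V=\sum_{n\ge1}e^{-n}V_n$. One round of the algorithm is the following.

1. Draw $n$ with probability $e^{-n}V_n/V$, and make eight calls at accuracy $s_n$.
2. Draw $y$ uniformly in the ball of radius $\sqrt{2n}$ around the first output. Discard it unless it also lies within $\sqrt{2n}$ of the other seven.
3. If $y$ is kept, accept it with probability $\rho_0/(2\rho(y))$, using Step 2 with fresh calls.

Kept points have subprobability density $\Lambda/V$. Accepted points therefore have subprobability density $\rho_0e^{-H}/(2V)$. Repeating rounds until acceptance gives exactly $\mathcal N(\mu,I)$.

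To bound the cost, we write

$$V=\int_{\mathbb R^m}\sum_{n\ge\max\{1,|z|^2/2\}}e^{-n}\,\mathrm dz.$$

This gives $e^{-1}\le V/(2\pi)^{m/2}\le2$. The same computation with $ne^{-n}$ in place of $e^{-n}$ gives $\mathbb E n\le Cm$. Thus a round succeeds with probability at least $\rho_0/4$, and by (16) its eight calls cost at most $Cc_*$ on average. Finally, $\Lambda/V$ is at most $e\rho_1$ times the density of $\mathcal N(\mu,I)$. The integral of (20) against $\Lambda/V$ is therefore at most $Cc_*$. Wald's identity completes the proof of (i).

*Proof of (ii).* After rescaling, the target density is proportional to $e^{-H}$, where

$$H(y)=H_0(y-\mu),\qquad H_0(z)=\alpha\log(1+|z|^2),\qquad\alpha=(\nu+m)/2.$$

The function $H_0$ has Lipschitz constant $\alpha$. Constants may now depend on $m$ and $\nu$. We repeat the construction with the balls $\{H_0\le n\}$, with $s_n=1/(2\alpha)$, and with $\beta_n(y)=\mathbb P(H_0(y-X_{s_n})\le n)$.

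The first bound in (17) follows from Markov's inequality. The inequality $1+|z+z'|^2\le2(1+|z|^2)(1+|z'|)^2$, together with Markov's inequality, replaces the second by

$$\beta_n(y)\le Ce^{(n-H(y))/(2\alpha)}.$$

Replace the exponent $8$ by an integer $k\ge\max\{8,4\alpha\}$, and take $B_j=e^{2|j|/k}$ for $j<0$. Then $\rho$ is again bounded above and below, and $B_j^2\le e^{|j|/2}$. If $|H(y)-l|\le2$, then $B_j\beta_{l+j}\le C$, and we take $g(t)=t$ on $[0,C]$.

The function $\varphi_l$ is now built from $H_0(y-x)-l$, and it has Lipschitz constant at most $e^2\alpha$. One application of Lemma 4.3 at accuracy $1/\alpha$ provides $l=\lfloor H_0(y-X)\rfloor$. None of these accuracies depends on $y$ or $n$, so a round costs at most $C\bar c(1)$. As before, $V\le2\int e^{-H}$, so a round succeeds with probability at least $\rho_0/4$.

*Proof of (iii).* Let $\sigma=1$. Run the algorithm with $\mu=0$ and $X_s\equiv0$, and let $s_{\min}$ be the smallest accuracy that it requests. Fix $\delta\le1/\sqrt m$. For $|\mu|\le\delta/2$, consider the routine that returns $0$ if $s\ge\delta$ and $\mu$ otherwise. It satisfies (12), and it produces the same run on the event $\{s_{\min}\ge\delta\}$.

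The law of the output, restricted to this event, is therefore dominated by $\mathcal N(\mu,I)$ for every such $\mu$. Taking the infimum of the densities over a countable dense set of $\mu$, we obtain

$$\mathbb P(s_{\min}\ge\delta)\le\mathbb E\,e^{-\delta|Z|/2},\qquad Z\sim\mathcal N(0,I_m).$$

By the Paley–Zygmund inequality, $|Z|\ge\sqrt m/2$ with probability at least $3/16$. Hence $\mathbb P(s_{\min}<\delta)\ge\delta\sqrt m/C$. Since $c$ is nonincreasing, the expected cost is at least

$$\frac{\sqrt m}{C}\int_0^{1/\sqrt m}c(\delta)\,\mathrm d\delta=C^{-1}\bar c(1/\sqrt m).\qquad\square$$

*Remark 4.6.* Suppose that the error is of order $n^{-a}$ at cost $n$, so that $c(s)$ is proportional to $s^{-1/a}$. If $a>1$, then $\bar c=\frac a{a-1}c$, and in fixed dimension an exact error law costs only a constant factor. If $a\le1$, then $\bar c=\infty$, and no black-box conversion to Gaussian error has finite expected cost.

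As an application, we treat vector fields that are too rough for Section 3.

COROLLARY 4.7. *Let $f$ be bounded and Lipschitz continuous with known constants, and let $\mu$ collect the values of $u$ at finitely many fixed times. For $\sigma\le1$, an exact sample of $\mathcal N(\mu,\sigma^2I)$ can be generated with $\mathcal O(\sigma^{-2/3})$ evaluations of $f$ on average.*

*Proof.* Constants may depend on the data of the problem. We integrate up to each of the given times with the randomized Runge–Kutta method [15]

$$x_{k+1}=x_k+hf\big(x_k+\vartheta_khf(x_k)\big),$$

where the $\vartheta_k$ are independent and uniform on $[0,1]$. The vectors

$$\delta_k=hf\big(u(t_k+\vartheta_kh)\big)-u(t_{k+1})+u(t_k)$$

are independent, centered and bounded by $Ch^2$. The errors $e_k=x_k-u(t_k)$ satisfy $|e_{k+1}-e_k-\delta_k|\le Ch|e_k|+Ch^3$. Gronwall's inequality gives

$$|e_N|\le Ch^2+C\max_k|\delta_0+\dots+\delta_k|.$$

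Hoeffding's maximal inequality, applied to each component, yields (12) with $s=Ch^{3/2}$. Thus $c(s)\le C(1+s^{-2/3})$, and Theorem 4.5(i) applies. $\square$

**5. Bayesian inference of parametrized ODEs.** Let $f(\cdot,\theta)\in\mathcal F_L$ and $u_0(\theta)$ depend measurably on a parameter $\theta$ with prior $\mathcal Q$. Let $\mathcal G(\theta)$ collect the values of the solution at $D$ grid times. The data are

$$\mathcal Y=\mathcal G(\theta)+\varepsilon,\qquad\varepsilon\sim\mathcal N(0,\Gamma).$$

We write $\phi_\Gamma$ for the density of $\mathcal N(0,\Gamma)$. The likelihood is $\mathcal L=\phi_\Gamma(\mathcal Y-\mathcal G(\theta))$, and the exact posterior is $\pi\propto\mathcal L\,\mathcal Q$.

The integrator of Section 3 returns $\hat{\mathcal G}(\theta)\sim\mathcal N(\mathcal G(\theta),\Sigma(\theta))$, where $\Sigma(\theta)$ is known and

$$\operatorname{tr}\big(\Gamma^{-1}\Sigma(\theta)\big)\le\kappa:=CD\|\Gamma^{-1}\|h^{2p}.$$

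Since this law is exact, the numerical error can stand in for part of the observational noise. For $\kappa<1$ and $M$ independent runs, we define

$$\hat{\mathcal L}_{h,M}=\frac1M\sum_{i=1}^M\phi_{\Gamma-\Sigma(\theta)}\big(\mathcal Y-\hat{\mathcal G}^{(i)}(\theta)\big),\qquad\hat\pi_{h,M}\propto\hat{\mathcal L}_{h,M}\,\mathcal Q.\tag{21}$$

In the definition of $\hat\pi_{h,M}$, each run uses the same random lattices for all $\theta$.

THEOREM 5.1. *Suppose that $\kappa<1$. Then $\hat{\mathcal L}_{h,M}$ is positive and has mean $\mathcal L$, for all $\theta$, $\mathcal Y$ and $M\ge1$. The pseudo-marginal Metropolis–Hastings algorithm based on it therefore has an invariant law whose $\theta$-marginal is exactly $\pi$. Moreover, if $\mathcal Y$ is drawn from the Bayesian model, then*

$$\mathbb E\,d_{\mathrm{Hell}}^2(\pi,\hat\pi_{h,M})\le\frac{2\kappa}{(1-\kappa)M}.\tag{22}$$

*Proof.* The matrix $\Gamma-\Sigma$ is positive definite, and the convolution of $\mathcal N(0,\Sigma)$ with $\phi_{\Gamma-\Sigma}$ is $\phi_\Gamma$. This proves unbiasedness. A pseudo-marginal chain with a positive unbiased likelihood estimator has the posterior as its invariant marginal [2].

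Let $W=\hat{\mathcal L}_{h,M}/\mathcal L$. In one dimension, for $X\sim\mathcal N(0,v)$ with $0\le v<1$, Gaussian integration gives

$$\mathbb E\int\frac{\phi_{1-v}(y-X)^2}{\phi_1(y)}\,\mathrm dy=\frac{\mathbb E\,e^{X^2/(1+v)}}{\sqrt{1-v^2}}=\frac1{1-v}.$$

We diagonalize $\Gamma^{-1/2}\Sigma\Gamma^{-1/2}$, whose eigenvalues $v_j$ satisfy $\prod_j(1-v_j)\ge1-\kappa$. For fixed $\theta$, averaging over the solver and over $\mathcal Y$ given $\theta$ yields

$$\mathbb E(W-1)^2=\frac1M\Big(\prod_j\frac1{1-v_j}-1\Big)\le\frac\kappa{(1-\kappa)M}.\tag{23}$$

Integrating over the prior and using Bayes' rule, we obtain the same bound for $\mathbb E\int(W-1)^2\,\mathrm d\pi$. With norms taken in $L^2(\pi)$, we have

$$2\,d_{\mathrm{Hell}}^2(\pi,\hat\pi_{h,M})=\Big\|\frac{\sqrt W}{\|\sqrt W\|}-1\Big\|^2\le4\|\sqrt W-1\|^2\le4\|W-1\|^2,$$

which proves (22). $\square$

*Remark 5.2.* Unlike the total error bounds in [1, 8], the right-hand side of (22) tends to zero as $M\to\infty$ at fixed $h$. The choice $M=1$ is also adequate for the acceptance rate. With proposal density $r$, the stationary acceptance rate is

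$$\iint\mathbb E\min\{\pi(\theta)r(\theta,\theta')W,\ \pi(\theta')r(\theta',\theta)W'\}\,\mathrm d\theta\,\mathrm d\theta',$$

where $W'$ is an independent weight at $\theta'$. This differs from the rate of the chain with exact likelihoods by at most $2\int\mathbb E|W-1|\,\mathrm d\pi$. By (23), the average of this bound over the data is at most $2\sqrt{\kappa/(1-\kappa)}$.

**6. Conclusion.** We constructed a probabilistic integrator whose reported Gaussian law is the exact law of its error, and proved that its accuracy is optimal for individual equations. We also determined the cost of giving an exactly Gaussian error to an arbitrary solver with sub-Gaussian error. For the new integrator, the suggestion in [1] that $\mathcal O(1)$ trajectories suffice for Bayesian inference holds with one trajectory and no discretization bias.

All the methods have random running times, and the constants in Section 3 may grow exponentially with $T$. For Lipschitz vector fields we obtained exactness at finitely many fixed times only. The constants in Section 4 are large, and that section should be read as a complexity result. We have not tested the methods numerically.

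**REFERENCES**

[1] A. ABDULLE AND G. GAREGNANI, *Convergence properties of Monte Carlo estimators drawn from probabilistic integrators of ordinary differential equations*, manuscript, École Polytechnique Fédérale de Lausanne.

[2] C. ANDRIEU AND G. O. ROBERTS, *The pseudo-marginal approach for efficient Monte Carlo computations*, Ann. Statist., 37 (2009).

[3] N. BOSCH, *Stable and scalable probabilistic numerical solvers for stiff and high-dimensional ODEs*, arXiv:2606.08203, 2026.

[4] P. R. CONRAD, M. GIROLAMI, S. SÄRKKÄ, A. STUART, AND K. ZYGALAKIS, *Statistical analysis of differential equations: introducing probability measures on numerical solutions*, Stat. Comput., 27 (2017).

[5] T. DAUN, *On the randomized solution of initial value problems*, J. Complexity, 27 (2011).

[6] L. DEVROYE, *Non-Uniform Random Variate Generation*, Springer, New York, 1986.

[7] J. FEIGENBAUM, Y. ISHAI, T. MALKIN, K. NISSIM, M. J. STRAUSS, AND R. N. WRIGHT, *Secure multiparty computation of approximations*, ACM Trans. Algorithms, 2 (2006).

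[8] G. GAREGNANI, *Sampling methods for Bayesian inference involving convergent noisy approximations of forward maps*, arXiv:2111.03491, 2021.

[9] E. HAIRER, S. P. NØRSETT, AND G. WANNER, *Solving Ordinary Differential Equations I: Nonstiff Problems*, 2nd ed., Springer, Berlin, 1993.

[10] M. HEGAZY AND C. T. LI, *Randomized quantization with exact error distribution*, in IEEE Information Theory Workshop, 2022.

[11] S. HEINRICH AND B. MILLA, *The randomized complexity of initial value problems*, J. Complexity, 24 (2008).

[12] O. HOLTZ, F. NAZAROV, AND Y. PERES, *New coins from old, smoothly*, Constr. Approx., 33 (2011).

[13] P. E. JACOB AND A. H. THIERY, *On nonnegative unbiased estimators*, Ann. Statist., 43 (2015).

[14] H. KERSTING, T. J. SULLIVAN, AND P. HENNIG, *Convergence rates of Gaussian ODE filters*, Stat. Comput., 30 (2020).

[15] R. KRUSE AND Y. WU, *Error analysis of randomized Runge–Kutta methods for differential equations with time-irregular coefficients*, Comput. Methods Appl. Math., 17 (2017).

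[16] K. ŁATUSZYŃSKI, I. KOSMIDIS, O. PAPASPILIOPOULOS, AND G. O. ROBERTS, *Simulating events of unknown probabilities via reverse time martingales*, Random Structures Algorithms, 38 (2011).

[17] H. C. LIE, A. M. STUART, AND T. J. SULLIVAN, *Strong convergence rates of probabilistic integrators for ordinary differential equations*, Stat. Comput., 29 (2019).

[18] H. C. LIE, T. J. SULLIVAN, AND A. L. TECKENTRUP, *Random forward models and log-likelihoods in Bayesian inverse problems*, SIAM/ASA J. Uncertain. Quantif., 6 (2018).

[19] Ş. NACU AND Y. PERES, *Fast simulation of new coins from old*, Ann. Appl. Probab., 15 (2005).

[20] C.-H. RHEE AND P. W. GLYNN, *Unbiased estimation with square root convergence for SDE models*, Oper. Res., 63 (2015).

[21] L. SCHUCHMAN, *Dither signals and their effect on quantization noise*, IEEE Trans. Commun. Technol., 12 (1964).

[22] D. B. WILSON, *Layered multishift coupling for use in perfect sampling algorithms (with a primer on CFTP)*, in Monte Carlo Methods, Fields Inst. Commun. 26, AMS, 2000.

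[23] A. ZIV, *Fast evaluation of elementary mathematical functions with correctly rounded last bit*, ACM Trans. Math. Software, 17 (1991).
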